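# Exact Convergence Thresholds for Cosine-Controlled Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdamX optimizer multiplies its step by $e^{\lambda c_t}$, where $c_t$ is the cosine between consecutive gradients. We prove that gradient descent with step $\eta e^{\lambda c_t}$ converges on every $L$-smooth convex function with a minimizer, in every dimension, if and only if
$$\eta L<\min\{2e^{\lambda},\,1/\sinh\lambda\}.$$
The step taken on aligned gradients can therefore approach $4/L$, twice the classical limit, and no function of the last cosine allows more. For $\lambda\ge\frac12\ln\frac52$ we also find the exact threshold on non-convex objectives, with arbitrary parameter groups. Finally, we show that the cumulative rule $\eta_t=\max\{\eta,2c_t\eta_{t-1}\}$ attains the rate of tuned gradient descent up to a factor logarithmic in $1/(\eta L)$, for any $\eta\le1/L$. Its constant $2$ cannot be increased.

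## 1 Introduction

Gradient descent with a constant step converges on all $L$-smooth convex functions exactly when the step is below $2/L$. An old proposal for escaping a fixed step is to lengthen it when consecutive gradients agree and shorten it when they disagree [1,2].

AdamX, due to Caldas, Belo and Soares [3], implements this proposal through a bounded exponential of the cosine. Its regret analysis replaces the resulting steps by their running minimum. As its authors observe, this suppresses the intended effect, since the step can never grow again. Their bound for the unmodified controller contains a variation term that they do not control. It was therefore unknown when the controller converges, and whether it permits anything that a constant step does not.

Guarantees for other alignment-based methods rely on additional mechanisms. Baydin et al. [4] anneal hypergradient descent to a safe constant step. Chu et al. [5] reject steps that increase the objective. GALA [6] estimates local curvature, as does the method of Malitsky and Mishchenko [7].

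Steps above $2/L$ also occur in predetermined schedules [8,9]. The optimal rate of such schedules is now known [10], and adaptive rules can improve on it [11]. These methods have better worst-case rates than the ones studied here, but their long steps are designed together with their proofs. Under a cosine controller, the objective decides when long steps occur, and it may request many in succession.

We make three contributions. First, we determine the convergence region of the AdamX controller on smooth convex functions for every $\lambda$, and show that its range of aligned steps is the largest among memoryless cosine rules (Theorems 1 and 2). The main tool is a three-point inequality showing that higher dimensions create no instability beyond two one-dimensional examples. Second, we obtain exact thresholds for non-convex objectives and parameter groups when $\lambda$ exceeds an explicit constant (Theorem 3), and a sufficient condition for the complete optimizer (Proposition 1). Third, we give a rule that reads only cosines, rejects no step, and recovers from an arbitrarily small learning rate at logarithmic cost (Theorem 4).

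Several proof devices are borrowed. Monitoring a maximum of recent values goes back to Grippo, Lampariello and Lucidi [12]. Huber functions and cycles are standard worst-case examples [13,14]. The energy in Theorem 4 is of the type used in [7], and Proposition 1 adapts the classical heavy-ball energy [15].

## 2 Method

We minimize a differentiable $f:\mathbb R^d\to\mathbb R$ using exact gradients. Write
$$f_t=f(\theta_t),\qquad g_t=\nabla f(\theta_t),\qquad s_t=\|g_t\|,\qquad c_t=\frac{\langle g_t,g_{t-1}\rangle}{s_ts_{t-1}}.$$
We set $c_0=0$, and $c_t=0$ whenever the denominator vanishes. As in Algorithm 2 of [3], the denominator has no numerical floor.

To isolate the controller, we remove momentum and variance normalization. We impose no monotone envelope on the steps.

> **Algorithm 1 (AdamX-GD).** Given $\eta>0$ and $\lambda\ge0$, iterate $\theta_{t+1}=\theta_t-\eta e^{\lambda c_t}g_t$.

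Our second method applies the multiplier to the preceding step.

> **Algorithm 2 (Cumulative cosine controller).** Given $\eta>0$ and $K>0$, set $\eta_0=\eta$ and $\eta_t=\max\{\eta,Kc_t\eta_{t-1}\}$, and iterate $\theta_{t+1}=\theta_t-\eta_tg_t$.

For $\rho\in[0,1]$, let $\mathcal F_\rho$ consist of the differentiable functions, bounded below, for which $\frac L2\|\cdot\|^2-f$ and $f+\frac{\rho L}2\|\cdot\|^2$ are convex. Thus $\rho=0$ is the $L$-smooth convex case, and $\rho=1$ is the general $L$-smooth case.

In all proofs we divide $f$ by $L$, so that $L=1$. We let $h_t$ be the step in units of $1/L$, and put $r_t=h_t-1$. The steps of Algorithm 1 lie between
$$a=\eta Le^{-\lambda}\qquad\text{and}\qquad b=\eta Le^{\lambda}.$$
We write $x_\pm=\max\{\pm x,0\}$.

## 3 Convergence Guarantees for AdamX-GD

**Assumption 1 (Smooth convex objective).** The function $f$ is convex and $L$-smooth, and has a minimizer $\theta_*$.

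Put $f_*=f(\theta_*)$, $\Delta_t=f_t-f_*$ and $R=\|\theta_0-\theta_*\|$.

*Basic inequalities.* A convex $1$-smooth function satisfies [16, Theorem 2.1.5]
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2,\tag{1}$$
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2.\tag{2}$$
By (2), $g_{t+1}$ lies in the ball with diameter $[g_t,-r_tg_t]$. Hence
$$s_{t+1}\le\max\{1,r_t\}\,s_t.\tag{3}$$
By (1), we have $s_t^2\le2\Delta_t$ and
$$2(f_t-f_{t+1})\ge s_t^2+2r_t\langle g_t,g_{t+1}\rangle+s_{t+1}^2,\tag{4}$$
$$\|\theta_{t+1}-\theta_*\|^2\le\|\theta_t-\theta_*\|^2-2h_t\Delta_t+h_t(h_t-1)s_t^2.\tag{5}$$

*An obstruction in one dimension.* The first lemma applies to every memoryless controller.

**Lemma 1 (Four-step cycle).** Let $h_t=\phi(c_t)$ with $\phi>0$, and put $a=\phi(-1)$, $b=\phi(1)$. If $b\ge2+a/(1+\rho a)$, then $g_t\not\to0$ for some one-dimensional $f\in\mathcal F_\rho$ with a minimizer and some $\theta_0$.

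*Proof.* Multiplying the objective by $m\in(0,1]$ preserves the class and has the same effect as multiplying all steps by $m$. By continuity in $m$, we may assume $b=2+a\sigma$, where $\sigma=1/(1+\rho a)$.

Let $f$ be even, with $f'(x)=x$ on $[0,1]$ and $f'(x)=\max\{1-\rho(x-1),\sigma\}$ for $x\ge1$. Then $f'(1+a\sigma)=\sigma$. By the intermediate value theorem, some $\theta_0>1$ gives $\theta_1=1$, and then $c_1=1$. From there the steps alternate between $b$ and $a$, and the iterates repeat
$$1,\quad-(1+a\sigma),\quad-1,\quad1+a\sigma.\qquad\square$$

*A non-monotone potential.* A step longer than $2$ may increase the objective. We charge the largest possible increase in advance by defining
$$U_t=f_t+\tfrac12(r_t^2-1)_+s_t^2.$$
By (4),
$$2(U_t-f_{t+1})\ge E_t:=\max\{1,r_t^2\}s_t^2+2r_t\langle g_t,g_{t+1}\rangle+s_{t+1}^2\ge0.\tag{6}$$
The next lemma shows that the latest cosine certifies enough progress to pay the next charge. It uses the function
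$$\psi(c)=\frac{(1+c)(6+c)}7,$$
which satisfies $0\le\psi(c)\le1+c$ on $[-1,1]$ and $\psi(1)=2$.

**Lemma 2 (Three-point alignment bound).** Suppose Assumption 1 holds. Let $0<a\le2$, and take two gradient steps with $h_0,h_1\ge a$. If $\xi:=a-2+\psi(c_2)>0$, then
$$2\big(\max\{U_0,U_1\}-f_2\big)\ge\xi(\xi+2)\,s_2^2.$$

*Proof.* If $s_2=0$, use (6). Otherwise, by homogeneity, take $s_2=1$. Write
$$c=c_2,\quad u=1+c,\quad s=s_1,\quad r=r_1,\quad p=rs,\quad\alpha=a-1,\quad\psi=\psi(c).$$
Then $u>0$ and $0<\xi\le\alpha+c$. By (4) and (6), we have $2(U_1-f_2)\ge E_1$ and
$$2(U_0-f_2)\ge S:=E_0+s^2+2pc+1.$$
It suffices to show $\max\{E_1,S\}\ge\xi(\xi+2)$.

*Step 1: comparing $\theta_0$ with $\theta_2$.* Put
$$q=\max\{1,r_0\}g_0,\qquad\omega=\min\{1,r_0\}\in[\alpha,1],\qquad\tau=\frac{h_1}{1+\omega}.$$
Then $\|q\|\ge s$ by (3), and
$$E_0=\|q\|^2+2\omega\langle q,g_1\rangle+s^2.\tag{7}$$
We claim that at least one of the following holds:
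$$\text{(A)}\quad E_0\ge(1+pc)_+^2,\qquad\qquad\text{(B)}\quad\|q+\tau g_1\|\ge\|g_2+\tau g_1\|.$$

Inequality (2) gives
$$\langle g_0-g_2,\;h_0g_0+h_1g_1\rangle\ge\|g_0-g_2\|^2.\tag{8}$$
If $h_0\le2$, lower the right side to $\frac{h_0}2\|g_0-g_2\|^2$ and divide by $h_0/2$. The result is $\langle g_0-g_2,\,g_0+g_2+2\tau g_1\rangle\ge0$, which is (B).

If $h_0>2$, put $w=q+h_1g_1+g_2$, so that (8) reads $\langle g_0,w\rangle\ge\langle g_2,w\rangle$. If $\langle g_2,w\rangle\ge0$, then $\langle q,w\rangle\ge\langle g_0,w\rangle\ge\langle g_2,w\rangle$, which is (B). Otherwise $\langle g_2,q+g_1\rangle<-(1+pc)$. Since $E_0=\|q+g_1\|^2$ in this case, (A) follows.

*Step 2: the case $h_1\le2$.* Here $\alpha\le r\le1$, and $s\ge1$ by (3). Under (B), equation (7) and the triangle inequality give
$$\sqrt{E_0}\ge\|q+\omega g_1\|\ge c+\tau s-|\tau-\omega|s=c+s\min\{\omega,2\tau-\omega\}\ge c+\alpha s.$$
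The last step uses $2\tau-\omega\ge h_1-1$. Consequently
$$S\ge\ell(s)_+^2+s^2+2rcs+1,$$
where $\ell(s)=1+rcs$ under (A) and $\ell(s)=c+\alpha s$ under (B).

Both lower bounds are convex in $s$. Their derivatives at $s=1$ are $2(1+rc)^2$ and $2\alpha(\alpha+c)+2(1+rc)$. These are nonnegative, because $\alpha>-1$ and
$$1+rc\ge r+c\ge\alpha+c>0.$$
Evaluating at $s=1$ gives $S\ge(\alpha+c)^2+2(\alpha+c)\ge\xi(\xi+2)$.

*Step 3: the case $h_1>2$.* By (3), $p=1+zu/2$ for some $z\ge0$. Define $\chi$ by
$$\psi(\psi+2)=2u+\chi u^2.$$
Since $\psi\le u$, we have $\chi\le1$. Also $E_1=p^2+2pc+1\ge2u+zu^2$. As $\xi\le\psi$, we are done if $z\ge\chi$. Assume from now on that $0\le z<\chi$.

Substituting $\psi=u(5+u)/7$ gives
$$49\chi=22+40c-\frac{c^2(28-u)}u\le22+40c.$$
Moreover,
$$49u^2-(22+40c)(2-c)=89c^2+40c+5>0,$$
$$98u-(22+40c)(4-c)=10(1-2c)^2\ge0.$$
Therefore
$$\chi(2-c)\le u^2,\qquad\chi(4-c)\le2u.\tag{9}$$

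Inequality (2) for $\theta_1,\theta_2$ reads $s(p+c)\ge1+pc$. Since $p+c\ge u$, this yields
$$s\ge1-\frac{(p-1)(1-c)}{p+c}\ge1-\frac{z(1-c)}2.$$
Using $s^2\ge2s-1$, we obtain
$$\min\{1,s^2\}\ge1-z(1-c),\qquad s^2+2sc\ge1+2c-zu(1-c),\tag{10}$$
and hence
$$S\ge E_0+2u-z(1-c)+zcu.\tag{11}$$

Suppose (A) holds. The tangent to $x_+^2$ at $u$ gives $E_0\ge u^2+zcu^2$. By (11),
$$S-\psi(\psi+2)\ge(1-\chi)u^2-z(2-u^3).$$
The right side is affine in $z$ and nonnegative at $z=0$. At $z=\chi$ it equals $u^2-\chi(2-cu^2)$, which is nonnegative by (9) because $cu^2\ge c$. Thus $S\ge\psi(\psi+2)\ge\xi(\xi+2)$.

Suppose (B) holds, that is,
$$\|q\|^2-1+2\tau\big(\langle q,g_1\rangle-sc\big)\ge0.$$
Here $\tau\ge1$. If $\langle q,g_1\rangle\le sc$, the inequality remains true with $\tau$ replaced by $1$. Otherwise we use $\|q\|\ge s$. In both cases, by (10),
$$\|q+g_1\|^2\ge\min\{1,s^2\}+s^2+2sc\ge X:=2u-z(1-c)(2+c).$$
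Since $X\le4$, equation (7) gives
$$E_0=\tfrac{1+\omega}2\|q+g_1\|^2+\tfrac{1-\omega}2\|q-g_1\|^2\ge\tfrac a2X_+\ge X-2(2-a).$$
By (11),
$$S+2(2-a)-\psi(\psi+2)\ge2u-\chi u^2-z(3-3c-2c^2).$$
The right side is again affine in $z$ and nonnegative at $z=0$. At $z=\chi$ it equals $2u-\chi(4-c-c^2)$, which is nonnegative by (9). Finally,
$$\psi(\psi+2)-\xi(\xi+2)=(2-a)(\psi+\xi+2)\ge2(2-a),$$
so $S\ge\xi(\xi+2)$. $\square$

### The Convex Threshold

Lemma 2 gives an extension of the classical step-size condition. The steps may depend on the history in any way.

**Theorem 1 (Convergence with aligned long steps).** Suppose Assumption 1 holds. Let $0<a\le2$ and $\varepsilon>0$, and suppose that for all $t$,
$$a\le h_t\le\max\{2,\;a+\psi(c_t)\}-\varepsilon.\tag{12}$$
Then $\theta_t$ converges to a minimizer, and for an absolute constant $C$ and all $t\ge1$,
$$\Delta_t\le\frac{CLR^2}{a^2\varepsilon\,t}.$$
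If $f$ is also $L/\kappa$-strongly convex, then $\Delta_t\le CLR^2\exp(-a\varepsilon t/(C\kappa))$.

*Proof.* Since $h_t\le4$, we have $s_{t+1}\le3s_t$ and $U_t-f_*\le9\Delta_t$. Put $M_t=\max\{U_t,U_{t-1}\}$. Call step $t$ *short* if $h_t\le2-\varepsilon/2$, and *long* otherwise.

If $t\ge2$ is long, then (12) gives $a-2+\psi(c_t)\ge(h_t-2)_++\varepsilon/2$. Lemma 2 then implies
$$U_t\le M_{t-1}-\tfrac\varepsilon2s_t^2.\tag{13}$$
If $t$ is short, then $U_t=f_t\le U_{t-1}$ by (6). Thus $M_t$ is nonincreasing.

Let $t\ge3$ be short. If $t-1$ is long, (13) gives $U_t\le M_{t-2}-\frac\varepsilon2s_{t-1}^2$. If $t-1$ is short, smoothness gives $U_t\le f_{t-1}-\frac{a\varepsilon}4s_{t-1}^2$. With $\nu=a\varepsilon/36$, all cases therefore yield
$$U_t\le M_{t-2}-\nu s_t^2\qquad(t\ge3).\tag{14}$$

It follows that $M_{t+1}\le M_{t-2}-\frac\nu9s_{t+1}^2$. We have $s_0\le R$ and $M_1-f_*\le81\Delta_0\le41R^2$, so summation gives $\sum_ts_t^2=O(R^2/(a\varepsilon))$. By (5),
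$$\sum_t\Delta_t=O\big(R^2/(a^2\varepsilon)\big).$$
Monotonicity of $M_t$ now gives
$$t\Delta_t\le\sum_{i=1}^t(M_i-f_*)\le18\sum_i\Delta_i,$$
which is the first rate.

By (5) and the summability of $s_t^2$, the distance from $\theta_t$ to each minimizer converges. The sequence is thus bounded, and its cluster points are minimizers. Hence it converges.

Under strong convexity, $s_t^2\ge2\Delta_t/\kappa\ge2(U_t-f_*)/(9\kappa)$. Then (14) shows that $M_t-f_*$ shrinks by a factor of at least $1+2\nu/(9\kappa)$ every three steps. $\square$

**Theorem 2 (Exact convex threshold).** Algorithm 1 satisfies $g_t\to0$ for every dimension, every $f$ as in Assumption 1 and every $\theta_0$ if and only if
$$\eta L<\min\Big\{2e^\lambda,\ \frac1{\sinh\lambda}\Big\},\tag{15}$$
where $1/\sinh0=\infty$. Under (15), all conclusions of Theorem 1 hold.

Moreover, every rule $h_t=\phi(c_t)$ with $\phi>0$ that has this convergence property satisfies $\phi(1)<4$. Algorithm 1 with $\lambda=\frac12\ln2$ attains every value $\phi(1)\in(0,4)$.

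*Proof.* Condition (15) says that $a<2$ and $b-a<2$. If $a\ge2$, then $|\theta_t|$ never decreases on $f(x)=x^2/2$. If $b-a\ge2$, Lemma 1 applies with $\rho=0$. This proves necessity.

Assume (15), and write $u=1+c$. The function $a(e^{\lambda u}-1)/u$ is convex on $[0,2]$, because its power series has nonnegative coefficients. At $u=2$ it equals $(b-a)/2$. At $u=0$ it equals
$$a\lambda=\tfrac a2\ln\tfrac ba\le\tfrac a2\ln\big(1+\tfrac2a\big)\le\ln2.$$
Put $\zeta=\max\{(b-a)/2,\ \frac75\ln2\}<1$. By convexity the function is at most $\zeta(5+u)/7$. Thus
$$h_t\le a+\zeta\psi(c_t)\le\max\{2,a+\psi(c_t)\}-(1-\zeta)(2-a),$$
and Theorem 1 applies.

Now suppose $\phi(1)\ge4$. If $\phi(-1)\le2$, use Lemma 1. Otherwise take $f(x)=mx^2/2$, where $m\le1$ is chosen so that $m\phi(\pm1)>2$ and $m\phi(0)\ne1$. The iterates diverge from any $\theta_0\ne0$. Finally, for $\lambda=\frac12\ln2$ we have $b=2a$, and (15) becomes $b<4$. $\square$

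**Remark 1 (Choice of $\lambda$).** The range of convergent base learning rates is largest at $\lambda=\frac12\ln2$, where it is $\eta L<2\sqrt2$. It exceeds the range of plain gradient descent exactly when $0<\lambda<\ln\frac{1+\sqrt5}2$. At $\lambda=1$ it ends at $\eta L\approx0.85$.

**Remark 2 (Limits on speed-up).** Along a direction of small curvature $L/\kappa$, a convergent memoryless rule contracts by $1-\phi(1)/\kappa$. Theorem 2 thus allows a speed-up approaching two over the best safe constant step, and no more.

For continuous $\phi$, even this gain is not uniform over trajectories. Take the quadratic with Hessian $\operatorname{diag}(1,1/\kappa)$, and let $h_*=2\kappa/(\kappa+1)$. If $\phi(c)=h_*$, the state with stored cosine $c$ and gradient $(\sqrt{1-c},\sqrt{1+c})$ keeps that cosine forever and contracts by exactly $\frac{\kappa-1}{\kappa+1}$. If no such $c$ exists, $\phi$ stays on one side of $h_*$, and one of the two eigendirections contracts more slowly than this.

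### Parameter Groups and Non-Convex Objectives

AdamX computes one cosine per parameter group. We now allow any partition of the coordinates, with Algorithm 1 applied in each group using that group's cosine.

**Theorem 3 (Exact threshold with groups and negative curvature).** Let $\rho\in[0,1]$ and $e^{2\lambda}\ge2+\frac1{1+\rho}$. Then $g_t\to0$ for every dimension, every $f\in\mathcal F_\rho$, every partition and every $\theta_0$ if and only if
$$b<2+\frac a{1+\rho a}.\tag{16}$$
In that case $\sum_t\|g_t\|^2\le C L(f_0-\inf f)$, where $C$ depends only on $a$, $b$ and $\rho$.

*Proof.* Necessity is Lemma 1. For sufficiency, apply (1) to the convex $1$-smooth function $(\frac12\|\cdot\|^2-f)/(1+\rho)$. This gives
$$2(1+\rho)(f_t-f_{t+1})\ge\sum_{\text{groups}}\Big[(1+\rho-\rho r_t^2)s_t^2+2r_tc_{t+1}s_ts_{t+1}+s_{t+1}^2\Big],\tag{17}$$
where the quantities in each bracket refer to that group.

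The hypothesis on $\lambda$ and (16) force $a<1$. Choose $a'\in(0,a)$ such that $b<2+a'\sigma$, where $\sigma=1/(1+\rho a')$. Define
$$I=1+a'+\rho a',\qquad J=(1-a')\sigma,$$
$$A(r)=\rho r^2+\frac{r_+^2}I+\frac{r_-^2}J,\qquad B(c)=Ic_-^2+Jc_+^2.$$
By Young's inequality, each bracket in (17) is at least
$$(1+\rho-A(r_t))s_t^2+(1-B(c_{t+1}))s_{t+1}^2.$$

Substitution, using $I=(1+a'\sigma)/\sigma$, shows that
$$A(a'-1)+B(-1)=A(1+a'\sigma)+B(1)=2+\rho.$$
Also $B(1)<B(-1)$, and $A$ is convex and strictly decreasing on $(-\infty,0]$. Hence $A(r)+B(c)<2+\rho$ at the three points
$$(c,r)=(-1,a-1),\quad(1,a-1),\quad(1,b-1).$$
By convexity, $A+B\le2+\rho-\varepsilon$ on their convex hull for some $\varepsilon>0$. This triangle contains every pair $(c_t,r_t)$, since the exponential is convex and increasing.

It follows that
$$V_t=2(1+\rho)(f_t-\inf f)+\sum_{\text{groups}}(1-B(c_t))s_t^2$$
satisfies $V_{t+1}\le V_t-\varepsilon\|g_t\|^2$. We have $0\le B\le2+\rho$ and $\|g_t\|^2\le2(f_t-\inf f)$. Therefore $0\le V_t\le(4+2\rho)(f_t-\inf f)$, and summation completes the proof. $\square$

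**Remark 3 (Groups matter for smaller $\lambda$).** Take $\lambda=\frac12\ln2$ and $139/77\le a<2$, so that Theorem 2 gives convergence with one group. With three single-coordinate groups, the recursion has a cycle on a convex objective.

Let each partial derivative run through $(4,-9,1)$, with a different phase in each coordinate. The corresponding steps are $(2a,a,a)$, so every coordinate returns after three steps. Give the three points the value $0$. Inequality (1) for their ordered pairs reduces to $77a\ge139$ and $114a\ge139$. It still holds after adding the point $M\mathbf 1$, for large $M$, with gradient $0$ and value $-49$. Finite data satisfying (1) for all ordered pairs extend to a convex $1$-smooth function [17].

### Restoring Momentum and Normalization

The complete optimizer updates each group by
$$\theta_{t+1}=\theta_t-\eta e^{\lambda c_t}H_t^{-1}\hat m_t,\qquad H_t=\operatorname{diag}(\sqrt{\tilde v_t}+\epsilon\mathbf 1).$$
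Here $\hat m_t$ is the bias-corrected average of the gradients with decay $\beta_1$. The vector $\tilde v_t$ is the running maximum of the bias-corrected averages of their squares, with decay $\beta_2$. Smoothness ties a change in the multiplier to the length of the preceding step, which yields a condition independent of the momentum.

**Proposition 1 (Full-batch AdamX).** Let $f\in\mathcal F_1$ and $\beta_1,\beta_2\in[0,1)$. If $\eta Le^\lambda(1+4\lambda)<2\epsilon$, then $\sum_t\|g_t\|^2<\infty$ for every partition.

*Proof.* Put $P_t=\epsilon H_t^{-1}$. These diagonal matrices are nonincreasing, with entries in $(0,1]$. Let $b=\eta Le^\lambda/\epsilon$ and $n_t^2=\hat m_t^\top P_t\hat m_t$. Each group moves by $-h_tP_t\hat m_t$ with $h_t=be^{-\lambda(1-c_t)}$. Hence
$$\|g_{t+1}-g_t\|\le\|\theta_{t+1}-\theta_t\|\le bn_t.$$

Within a group, $\|g_t-g_{t-1}\|\ge s_t\sqrt{1-(c_t)_+^2}\ge s_t(1-c_t)/2$. Thus
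$$(b-h_t)s_t\le2\lambda b\|g_t-g_{t-1}\|.$$
Smoothness and the Cauchy–Schwarz inequality over groups give
$$f_{t+1}\le f_t-b\langle g_t,P_t\hat m_t\rangle+2\lambda b^2n_{t-1}n_t+\tfrac12b^2n_t^2.$$

With $w_t=\sum_{j=1}^t\beta_1^j$, we have $g_t=\hat m_t+w_t(\hat m_t-\hat m_{t-1})$. Since $P_t\preceq P_{t-1}$,
$$\langle g_t,P_t\hat m_t\rangle\ge(1+\tfrac{w_t}2)n_t^2-\tfrac{w_t}2n_{t-1}^2.$$
Therefore $V_t=f_{t+1}+(\frac12bw_{t+1}+\lambda b^2)n_t^2$ satisfies
$$V_t-V_{t-1}\le-\tfrac b2\big[2-b(1+4\lambda)-\beta_1^{t+1}\big]n_t^2.$$
The bracket has a positive limit. So $\sum n_t^2<\infty$ and $f_t$ is bounded. The gradients are then bounded, which keeps $P_t$ away from zero. Hence $\hat m_t$ is square-summable, and so is $g_t$. $\square$

## 4 Convergence Guarantees for the Cumulative Controller

A bounded multiplier can correct a small learning rate only by a constant factor. Algorithm 2 has no upper limit on its steps, yet it retains the classical guarantee.

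**Theorem 4 (Cumulative controller).** Suppose Assumption 1 holds and $0<\eta\le1/L$. If $K\le2$, then Algorithm 2 satisfies, for all $T\ge1$,
$$\|\theta_T-\theta_*\|^2+2\Big(\sum_{t<T}\eta_t\Big)\min_{t<T}\Delta_t\le R^2.\tag{18}$$
If $K=2$, then for all $T\ge N:=1+\lceil2\log_3\frac1{\eta L}\rceil$,
$$\min_{t<T}\Delta_t\le\frac{3LR^2}{4\lfloor T/N\rfloor}.\tag{19}$$
If $K>2$, then for every $\eta>0$ the algorithm cycles away from the minimizer on some one-dimensional instance.

*Proof.* Let $K\le2$. Divide the iterations into runs, starting a new run whenever $\eta_t=\eta$. Let $W_t$ be the sum of the steps $h_i$ in the current run up to and including time $t$. The first step of a run is at most $1$, and later steps at most double. By induction, $W_t\ge2h_t-1$.

Suppose $t$ does not start a run, so that $c_t>0$. Inequality (2) gives $c_ts_t\le s_{t-1}$. By convexity,
$$\Delta_{t-1}-\Delta_t\ge h_{t-1}c_ts_ts_{t-1}\ge h_{t-1}c_t^2s_t^2.$$
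Also $h_t\le2c_th_{t-1}$ and $h_t-1\le c_t(2h_{t-1}-1)\le c_tW_{t-1}$. Hence
$$h_t(h_t-1)s_t^2\le2W_{t-1}(\Delta_{t-1}-\Delta_t).$$
Writing $R_t=\|\theta_t-\theta_*\|$, we obtain from (5)
$$R_{t+1}^2+2W_t\Delta_t\le R_t^2+2W_{t-1}\Delta_{t-1}.$$

If $t$ starts a run, then $h_t\le1$, and (5) gives $R_{t+1}^2+2W_t\Delta_t\le R_t^2$. A run from $i$ to $j$ therefore satisfies $R_{j+1}^2+2W_j\Delta_j\le R_i^2$. Summing over runs, with the last one cut at $T-1$, proves (18).

Let $K=2$. We may assume that $g_t\ne0$ for $t<T$. If $h_t\le2/3$, then $g_{t+1}$ lies in a ball centered at $(1-h_t/2)g_t$ whose radius is at most half the norm of its center. Thus $c_{t+1}\ge\sqrt3/2$ and $h_{t+1}\ge\sqrt3\,h_t$. Since every step is at least $\eta L$, any $N$ consecutive steps include one above $2/3$. Substituting in (18) gives (19).

Let $K>2$, and take the Huber function with $f'(x)=\max\{-1,\min\{x,1\}\}$. While the sign of the iterate is unchanged, $h_j=h_0K^j$. So $h_j-\sum_{i<j}h_i\to\infty$. Choose $j$ for which this difference is at least $2$, and start at $\theta_0=\frac12\sum_{i\le j}h_i$. Then $\theta_0>\dots>\theta_j\ge1$ and $\theta_{j+1}=-\theta_0$. The step resets to $\eta$, and the trajectory repeats with the opposite sign. $\square$

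**Remark 4 (Sensitivity to the learning rate).** With a constant step $\eta\le1/L$, the worst-case number of iterations needed for a given small accuracy grows in proportion to $1/(\eta L)$. In (19) this factor becomes $1+\log(1/(\eta L))$. No function values are needed to produce the output. By convexity, the average of the last points of the runs, with weights $W_j$, satisfies the same bounds.

## 5 Conclusions

We determined exactly when the AdamX controller makes gradient descent converge on smooth convex functions. It can double the step taken on aligned gradients, which is the most that any memoryless cosine rule can do. Accumulating the cosine removes the bound on the step and makes the cost of a small learning rate logarithmic, up to a sharp gain of $2$.

All results assume exact gradients, and the exact thresholds exclude momentum and variance normalization. Proposition 1 includes both but gives only a sufficient condition. The exact regions with momentum remain open, as do those for groups or non-convex objectives below the range of $\lambda$ in Theorem 3.
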